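# Decision Trees: Width and Length of Equational Derivations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two decision trees represent the same hypothesis exactly if one can be rewritten into the other by four simple equations. We ask how large the intermediate trees have to become, and find that the answer is a factor of three. Any two equivalent trees of size at most $n$ are connected through trees of size at most $3n$, and no smaller constant suffices.

More precisely, a tree of size $n$ without repeated tests can be rewritten into a smallest equivalent tree, of size $m$, without exceeding size $n+2m$. For every ratio $n/m>1$ we construct trees that cannot become smaller at all without first growing to size $n+(2-o(1))m$. Our derivations take quadratically many steps, and this order is optimal too.

## 1 Introduction

A hypothesis produced by inductive inference usually has many representations as a decision tree, and small ones are preferred. Trees representing the same hypothesis are called *equivalent*. Cockett [4] and Zantema [11] showed that four equations axiomatize equivalence: one removes a test with identical branches, one transposes two tests, and two remove an immediately repeated test. So every tree can be turned into a smallest equivalent tree by local steps.

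Some of these steps may have to enlarge the tree. For example, in the notation of Section 2 the tree

$$p\big(r(\mathsf{true},q(\mathsf{true},\mathsf{false})),\ q(\mathsf{false},r(\mathsf{true},\mathsf{false}))\big)$$

has five tests, and is equivalent to $q(p(\mathsf{true},\mathsf{false}),r(\mathsf{true},\mathsf{false}))$, which has three. Yet every step that applies to the first tree makes it larger. How much may a tree have to grow before it can shrink?

We call the size of the largest tree in a derivation its *width*, and the number of steps its *length*. These are the analogues of filling length and area for group presentations ([7]).

For trees of sizes $n$ and $m$ the known constructions give width $O(nm)$. Cockett's equivalence test substitutes one tree for all leaves of the other, and Zantema's algorithm restricts one tree along all paths of the other. Normalizing to ordered trees by the same equations ([14]) may even cause exponential growth ([13]). Cockett and Herrera [5] use the equations in an efficient reduction algorithm. Finding a smallest equivalent tree is NP-hard ([12]), also approximately ([9]), but these results give no bound on width. Proof systems for decision trees are studied in [2, 3] with respect to total proof size. We know of no earlier study of the width of these derivations.

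We determine the worst-case width up to lower-order terms. Equivalent trees of sizes $n\ge m$ without repeated tests are connected by a derivation of width at most $n+2m$ and length $O(nm)$. Our main theorem states that $n+2m$ is asymptotically sharp for every ratio $n/m>1$, even if the aim is only to reach *some* tree of size less than $n$. This remains true if the four equations are replaced by any sound equations of bounded depth. Hence local search among equivalent trees can get stuck if it never lets a tree exceed $2.99$ times its original size, whereas with a factor of $3$ an optimum is always reachable.

Section 2 fixes notation. Section 3 gives the upper bounds and a quadratic lower bound on length. Section 4 proves the lower bound on width, using a boolean function that is constructed in Section 5.

## 2 Basic definitions

We take binary *attributes* $p,q,\ldots$ from an infinite set, so derivations may use auxiliary attributes. A *decision tree* is $\mathsf{true}$, $\mathsf{false}$, or $p(T,U)$ for an attribute $p$ and decision trees $T,U$. Its *size* is its number of internal nodes, and $\mathsf{leaves}(T)=\mathsf{size}(T)+1$.

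An *instance* $s$ assigns a truth value to every attribute. It determines a path in $T$, going left at $p$ if $s(p)=\mathsf{true}$ and right otherwise. The label of the leaf reached is $\phi(T,s)$. The word formed by the attributes on the path is the *trace* of $s$ in $T$. We call $T$ a tree *for* the function $\phi(T,-)$, and write $T\simeq U$ if $T$ and $U$ are trees for the same function.

A *partial instance* $\sigma$ assigns values to a set $\operatorname{dom}\sigma$ of attributes, of cardinality $|\sigma|$. Two partial instances are *consistent* if they agree wherever both are defined. The restriction of a function $f$ by $\sigma$ is written $f|\sigma$. Likewise $T|\sigma$ is obtained from $T$ by resolving all tests in $\operatorname{dom}\sigma$ according to $\sigma$. For a single attribute we write $T|p$ and $T|\neg p$.

As in [11], a tree is *clean* if no path contains an attribute twice. The operation $\mathsf{clean}$ fixes leaves and satisfies

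$$\mathsf{clean}(p(T,U))=p(\mathsf{clean}(T|p),\mathsf{clean}(U|\neg p)).$$

It yields an equivalent clean tree that is not larger, and it deletes the repeated letters from every trace. Restrictions of clean trees are clean. We identify a node of a clean tree with the partial instance given by the path to it.

The set $\mathcal E$ consists of the following equations, for all attributes $p,q$:

$$\begin{array}{ll}
(1)& p(x,x)=x\\
(2)& p(q(x,y),q(z,w))=q(p(x,z),p(y,w))\\
(3)& p(p(x,y),z)=p(x,z)\\
(4)& p(x,p(y,z))=p(x,z).
\end{array}$$

A *step* applies one equation, in either direction, to one subtree, with arbitrary trees substituted for $x,y,z,w$. Steps preserve equivalence. A *derivation* is a sequence of trees in which consecutive trees differ by a step. Its *length* is the number of steps, and its *width* is the largest size of any of its trees. The reverse of a derivation is again a derivation.

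## 3 Narrow derivations

We start with a quantitative form of Lemma 8 of [11].

**Lemma 1.** *Let $V$ have size $n$ and let $p$ be an attribute. There is a derivation from $V$ to $p(V|p,V|\neg p)$ of width at most $2n+1$ and length at most $3n+1$.*

*Proof.* For a leaf apply (1). Otherwise let $V=q(V_1,V_2)$, where $V_i$ has size $n_i$. By induction we rewrite first $V_1$ and then $V_2$, obtaining

$$q\big(p(V_1|p,V_1|\neg p),\ p(V_2|p,V_2|\neg p)\big).$$

If $q\ne p$ we finish by (2), and otherwise by (3) and (4). The width is at most $1+(2n_1+1)+(2n_2+1)=2n+1$. The length is at most $(3n_1+1)+(3n_2+1)+2=3n+1$. □

The next proof uses the case split of the equivalence algorithm in [11]. The width stays linear because we always split the larger of the two trees. We also treat its larger subtree first, as in register allocation ([8]).

**Theorem 2.** *Let $T\simeq U$ be clean trees of sizes $n$ and $m$. There is a derivation from $T$ to $U$ of width at most $n+m+\min(n,m)$ and length at most $4nm+n+m$.*

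*Proof.* We use induction on $n+m$. Both bounds are monotone and symmetric, so we may assume $n\ge m$. If $n=0$ then $T=U$.

Otherwise let $T=p(T_1,T_2)$, where $T_i$ has size $n_i$. Assume $n_1\ge n_2$; the other case is its mirror image. Put $U_1=U|p$ and $U_2=U|\neg p$. These trees are clean and have size at most $m$. Since $T$ is clean, $T_i\simeq U_i$. We derive

$$p(T_1,T_2)\ \longrightarrow\ p(U_1,T_2)\ \longrightarrow\ p(U_1,U_2)\ \longrightarrow\ U,$$

using the induction hypothesis twice and then Lemma 1 in reverse. The three parts have width at most

$$1+n_2+(n_1+2m),\qquad 1+m+(2n_2+m),\qquad 2m+1.$$

As $1+n_1+n_2=n$ and $1+2n_2\le n$, each of these is at most $n+2m$. The length is at most

$$(4n_1m+n_1+m)+(4n_2m+n_2+m)+(3m+1)=4nm+n+m.\qquad\square$$

Trees that are not clean can be cleaned first.

**Lemma 3.** *If $V$ has size $n$, there is a derivation from $V$ to $\mathsf{clean}(V)$ of width at most $2n$ and length at most $4n^2$.*

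*Proof.* For a leaf there is nothing to do. For $V=p(V_1,V_2)$ apply Lemma 1 to $V_1$, then (3), then Lemma 1 to $V_2$, then (4). This yields $p(V_1|p,V_2|\neg p)$ in at most $3n+1$ steps and within width $2n$. Now clean the two subtrees one after the other, by induction. The width remains at most $2n$, and the total length is at most $3n+1+4(n-1)^2\le4n^2$. □

**Corollary 4.** *Any two equivalent trees of size at most $n$ are connected by a derivation of width at most $3n$ and length at most $12n^2+2n$.*

Quadratic length is needed even if the width is unrestricted. To show this we adapt the familiar signed area argument for commuting generators of a group.

**Theorem 5.** *Let $p_1,\ldots,p_n$ be distinct attributes. Let $T=p_1(p_2(\cdots p_n(\mathsf{true},\mathsf{false})\cdots,\mathsf{false}),\mathsf{false})$, and let $U$ be the same tree with the attributes in reverse order. Every derivation from $T$ to $U$ applies (2) at least $\binom n2$ times.*

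*Proof.* Let $s_i$ be the instance in which only $p_i$ is false. For a tree $V$ define $g(V)\in\{0,1\}^n$ by $g_i(V)=1$ if and only if $\phi(V,s_i)=\mathsf{true}$. Let $V=V^0,V^1,\ldots,V^l$ be the subtrees along the leftmost path of $V$. In the walk $g(V^0),\ldots,g(V^l)$, coordinate $i$ can change from $V^j$ to $V^{j+1}$ only if the root of $V^j$ is $p_i$. Put

$$\mathsf{area}(V)=\sum_{j<l}\ \sum_{i<k}\big(g_i(V^{j+1})-g_i(V^j)\big)\,g_k(V^j).$$

The walk of $T$ switches on the coordinates in increasing order, and that of $U$ in decreasing order. So $\mathsf{area}(T)=0$ and $\mathsf{area}(U)=\binom n2$.

A step off the leftmost path does not change the walk. A step on this path replaces the part of the walk between the rewritten subtree and the subtree substituted for $x$, and keeps its end points.

For (1), (3), (4), and for (2) with $p=q$, at most one coordinate varies in this part. Its contribution to the area then depends only on the end points. For (2) with $p\ne q$, the old and new parts change the same coordinates, at most two, in opposite orders. So the area changes by at most one. □

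## 4 Unavoidable growth

Our main theorem states that the width in Theorem 2 cannot be improved.

**Theorem 6.** *Let $r>1$ and $0<\varepsilon<1$. For every sufficiently large $N$ there is a clean tree $T$ with the following properties, where $n=\mathsf{size}(T)$ and $m$ is the least size of a tree equivalent to $T$.*

- *We have $m<n$, $|n-rN|\le\varepsilon N$ and $|m-N|\le\varepsilon N$.*
- *Every derivation from $T$ to a tree of size less than $n$ has width at least $n+(2-\varepsilon)m$.*

**Corollary 7.** *The least width that suffices to connect all pairs of equivalent trees of size at most $n$ is $(3-o(1))n$.*

*Proof.* The upper bound is Corollary 4. Theorem 6 with $N=n/(r+\varepsilon)$ gives the lower bound $\big(r-\varepsilon+(2-\varepsilon)(1-\varepsilon)\big)n/(r+\varepsilon)$ for all large $n$. Let $r$ tend to $1$ and $\varepsilon$ to $0$. □

The proof of Theorem 6 uses a function that can be computed in two ways, such that the first tests of either way are of no help to the other. We now make this precise.

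A *frame* of depth $K$ consists of two complete binary trees of depth $K$, the *$X$-tree* and the *$Y$-tree*, in which all $2(2^K-1)$ internal nodes carry distinct attributes. Their attribute sets are $X$ and $Y$. Their leaves, viewed as partial instances, are the *$X$-paths* and *$Y$-paths*. Given integers $\alpha>\beta\ge1$, put

$$\begin{aligned}
a(\sigma)&=\alpha\,2^{-K}\cdot\#\{X\text{-paths consistent with }\sigma\},\\
b(\sigma)&=\beta\,2^{-K}\cdot\#\{Y\text{-paths consistent with }\sigma\},\\
\mu(\sigma)&=\min(a(\sigma),b(\sigma)).
\end{aligned}$$

If $\sigma$ assigns $j$ attributes of $X$, then $a(\sigma)\ge\alpha2^{-j}$. Indeed, a uniformly random assignment to $X$ is consistent with $\sigma$ with probability $2^{-j}$, and it follows a uniformly random $X$-path. The analogous bound holds for $b$.

**Proposition 8.** *Let $\alpha>\beta\ge1$ and $B\ge1$ be integers, and let $0<\delta<1$. For every sufficiently large real $S$ there are a frame of depth $K\ge B$ and a boolean function $f$ such that:*

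1. *there is a tree $T_0$ for $f$ with at most $(1+\delta)\alpha S$ leaves whose top $K$ levels form the $X$-tree, and there is a tree $U_0$ for $f$ with at most $(1+\delta)\beta S$ leaves;*
2. *for every $\sigma$ with $|\sigma|\le B$, every tree for $f|\sigma$ has at least $(1-\delta)S\mu(\sigma)$ leaves.*

We postpone the proof to Section 5, and first derive Theorem 6 through three lemmas.

Fix integers $\alpha>\beta\ge1$ and $J\ge1$. Let $e\ge0$ be the integer for which $\gamma=\alpha2^{-e}$ satisfies $\beta\le\gamma<2\beta$. Put

$$h=2^e(J+2)+e,\qquad B=(\alpha+3)\,2^{2h+1}.$$

Take $f$ from Proposition 8, with $S$ so large that $(1-\delta)S\beta2^{-B}>1$. Then $f|\sigma$ is non-constant whenever $|\sigma|\le B$.

For a tree $V$ for $f$, all leaves of $\mathsf{clean}(V)$ therefore have depth greater than $B$. Let $F(V)$ be the set of nodes of $\mathsf{clean}(V)$ at depth $B$. If $G$ is a set of nodes of $\mathsf{clean}(V)$ at depth at most $B$, none below another, then Proposition 8 gives

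$$\mathsf{leaves}(V)\ \ge\ (1-\delta)S\sum_{\sigma\in G}\mu(\sigma).\tag{$*$}$$

A *sector* is one of the $2^e$ nodes at depth $e$ of the $X$-tree. For a sector $\pi$, let $X_\pi$ be the set of attributes in its subtree. The sets $X_\pi$ are pairwise disjoint, and no sector assigns an attribute in any of them. Let $a_\pi(\sigma)$ be the part of $a(\sigma)$ contributed by the $X$-paths through $\pi$, so that $a=\sum_\pi a_\pi$. As above, if $\sigma$ is consistent with $\pi$ and assigns $j$ attributes of $X_\pi$, then $a_\pi(\sigma)\ge\gamma2^{-j}$.

A *column* is an assignment to all attributes outside $X$. We measure how much $V$ still relies on $X$ by

$$H(V)=\min_{\pi,u}\ \max\big\{\#(X\cap\operatorname{dom}\sigma)\ :\ \sigma\in F(V)\text{ is consistent with }\pi\text{ and }u\big\},$$

where $\pi$ ranges over sectors and $u$ over columns. Clearly $H(T_0)=B$ and $H(\mathsf{clean}(V))=H(V)$. As with tree rotations ([6]), a single step has little effect on any path.

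**Lemma 9.** *One step changes $H$ by at most one.*

*Proof.* The member of $F(V)$ consistent with an instance $s$ assigns the first $B$ distinct letters of the trace of $s$ in $V$. A step leaves this trace unchanged, inserts or deletes one letter, or swaps two adjacent letters. In the list of letters ordered by first occurrence, at most one letter is thus inserted, deleted or moved. So the number of letters from $X$ among the first $B$ changes by at most one. This holds for every $s$, and the bound is preserved by taking maxima and minima. □

Now fix a tree $V$ for $f$ with $H(V)\ge h$. Call $\sigma\in F(V)$ *red* if $a(\sigma)\le b(\sigma)$, and *blue* otherwise. For a column $u$, let $k(u)$ be the number of blue nodes consistent with $u$. Let $R_\pi(u)$ be the sum of $a_\pi(\sigma)$ over the red nodes $\sigma$ consistent with $u$. The next lemma says that a column with few blue nodes has much red weight.

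**Lemma 10.** *For every column $u$ there are integers $k_\pi(u)\ge0$ with $\sum_\pi k_\pi(u)\le k(u)$ such that, for every sector $\pi$ and every $j=0,\ldots,J$,*

$$R_\pi(u)+\beta\,2^{-j}k_\pi(u)\ \ge\ 2^{-j}(\gamma+j\beta).$$

*Proof.* If $k(u)\ge2^e(J+2)$, take $k_\pi(u)=J+2$ for all $\pi$ and use $\gamma<2\beta$. So assume $k(u)<2^e(J+2)=h-e$.

Cut off $\mathsf{clean}(V)$ at depth $B$ and resolve all tests outside $X$ according to $u$. The resulting tree $V_u$ tests only attributes of $X$, and its leaves are the members of $F(V)$ consistent with $u$. Call a node of $V_u$ *$\pi$-good* if its subtree contains a red leaf consistent with $\pi$.

The root is $\pi$-good for every $\pi$. Indeed, since $H(V)\ge h$, some leaf consistent with $\pi$ has depth at least $h$ in $V_u$. At least $h-e$ tests on its path lie outside $\operatorname{dom}\pi$, and the other branch of each of them contains a further leaf consistent with $\pi$. Since $k(u)<h-e$, these leaves are not all blue.

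Call a node *$\pi$-critical* if it tests an attribute of $X_\pi$ and exactly one of its children is $\pi$-good. We refer to that child as its good child, and to the other as its bad child. A node is critical for at most one sector. Let $k_\pi(u)$ be the number of $\pi$-critical nodes.

To bound the sum of these numbers, we map critical nodes injectively to blue leaves. From a $\pi$-critical node go to its bad child, which is consistent with $\pi$. Then descend to a leaf, staying consistent with $\pi$ and taking the good child at every node that is critical for some sector. These requirements are compatible, because critical nodes do not test attributes in $\operatorname{dom}\pi$. The leaf reached is consistent with $\pi$ and lies in the subtree of a node that is not $\pi$-good, so it is blue. The starting node can be recovered as the last critical node at which the path to this leaf takes the bad child. Hence $\sum_\pi k_\pi(u)\le k(u)$.

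Next fix $\pi$ and prune $V_u$ from the root down. At a node that tests an attribute of $X_\pi$ and has two $\pi$-good children, keep both. At any other internal node keep one $\pi$-good child. Every remaining leaf $\sigma$ is red and consistent with $\pi$. Let $d(\sigma)$ be the number of nodes on its path at which both children were kept. Then $\sum_\sigma2^{-d(\sigma)}=1$. All other tests from $X_\pi$ on this path are $\pi$-critical, so $\sigma$ assigns at most $d(\sigma)+k_\pi(u)$ attributes of $X_\pi$. Therefore

$$R_\pi(u)\ \ge\ \sum_\sigma\gamma\,2^{-d(\sigma)-k_\pi(u)}=\gamma\,2^{-k_\pi(u)}.$$

With $i=j-k_\pi(u)$, the required inequality now follows from $\gamma(2^i-1)\ge\beta i$. For $i\ge0$ this holds because $\gamma\ge\beta$ and $2^i-1\ge i$. For $i<0$ it holds because $\gamma<2\beta$ and $2(1-2^i)\le-i$. □

The following lemma shows that all trees at which $H$ can cross the level $h$ are large.

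**Lemma 11.** *Let $V$ be a tree for $f$.*

1. *If $H(V)\ge h$, then $\mathsf{leaves}(V)\ge(1-\delta)S\alpha$.*
2. *If $h\le H(V)\le2h$, then $\mathsf{leaves}(V)\ge(1-\delta)S\big(\alpha+2\beta-\beta(J+4)2^{-J}\big)$.*

*Proof.* Let $\pi^*,u^*$ attain the minimum in the definition of $H(V)$. For a $Y$-path $\eta$, let $u_\eta$ be the column $u^*$ overwritten by $\eta$. Put

$$\Gamma_\pi=\sum_{\sigma\text{ red}}a_\pi(\sigma)+\beta\,2^{-K}\sum_\eta k_\pi(u_\eta).$$

A node consistent with $u_\eta$ is consistent with $\eta$. Hence $\sum_{\sigma\text{ blue}}b(\sigma)\ge\beta2^{-K}\sum_\eta k(u_\eta)$, and so

$$\sum_{\sigma\in F(V)}\mu(\sigma)\ \ge\ \sum_\pi\Gamma_\pi.$$

For each $\pi$, apply Lemma 10 with $j=0$ to a column $u_\eta$ minimizing $k_\pi(u_\eta)$. This gives $\Gamma_\pi\ge\gamma$. Since $2^e\gamma=\alpha$, part 1 follows from $(*)$.

For part 2 we distinguish two cases.

*Case 1: some red node $\sigma$ is consistent with $\pi^*$ and $u^*$.* Then $\sigma$ assigns at most $2h$ attributes of $X$, so $b(\sigma)\ge a(\sigma)\ge\beta2^{-2h}$. Let $p_1,\ldots,p_B$ be the tests on the path to $\sigma$. Let $\sigma_i$ be the node reached by following this path up to $p_i$ and then taking the other branch. None of these nodes is below another.

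Each $\sigma_i$ assigns at most $2h$ attributes of $X$, so $a(\sigma_i)\ge\beta2^{-2h}$. Moreover, a $Y$-path that is consistent with $\sigma$ and does not assign $p_i$ is consistent with $\sigma_i$. Fewer than $2^{2h+1}$ attributes are assigned by more than a fraction $2^{-2h-1}$ of the $Y$-paths. Hence $\mu(\sigma_i)\ge\beta2^{-2h-1}$ for at least $B-2^{2h+1}=(\alpha+2)2^{2h+1}$ indices $i$. Thus

$$\sum_i\mu(\sigma_i)\ge(\alpha+2)\beta\ge\alpha+2\beta,$$

and $(*)$ gives the claim.

*Case 2: there is no such node.* Let $\eta^*$ be the $Y$-path consistent with $u^*$. For $j=1,\ldots,J$, let $I_j$ be the set of the $2^{K-j}$ $Y$-paths that leave $\eta^*$ at its $j$-th test. Choose $\eta_j\in I_j$ minimizing $k_{\pi^*}(u_{\eta_j})$.

We claim that a red node $\sigma$ contributes to at most one of the sums $R_{\pi^*}(u_{\eta_j})$. If $a_{\pi^*}(\sigma)>0$, then $\sigma$ is consistent with $\pi^*$, so it disagrees with $u^*$ on some attribute $p$. If $\sigma$ is consistent with $u_\eta$, then $\eta$ must assign to $p$ the value opposite to $u^*(p)$. Since $p$ occurs at most once in the $Y$-tree, all such $\eta$ pass through one and the same edge, and this edge is not on $\eta^*$. So they all leave $\eta^*$ at the same test, which proves the claim.

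By the claim and Lemma 10,

$$\begin{aligned}
\Gamma_{\pi^*}&\ \ge\ \sum_{j=1}^J\Big(R_{\pi^*}(u_{\eta_j})+\beta\,2^{-j}k_{\pi^*}(u_{\eta_j})\Big)\\
&\ \ge\ \sum_{j=1}^J2^{-j}(\gamma+j\beta)\ \ge\ \gamma+2\beta-\beta(J+4)2^{-J}.
\end{aligned}$$

Each of the other sectors contributes at least $\gamma$, and $(*)$ completes the proof. □

*Proof of Theorem 6.* Choose $\alpha>\beta$ with $|\alpha/\beta-r|\le\varepsilon/2$, and $J$ with $(J+4)2^{-J}\le\varepsilon/2$. These determine $h$ and $B$. Let $\delta>0$ be small, and take $f$ as above with $S=N/\beta$.

Let $T$ be a smallest tree for $f$ satisfying $H(T)\ge h$. It exists since $H(T_0)=B\ge h$, and we may take it to be clean. By Proposition 8 and part 1 of Lemma 11,

$$(1-\delta)\tfrac\alpha\beta N\le n+1\le(1+\delta)\tfrac\alpha\beta N,\qquad(1-\delta)N\le m+1\le(1+\delta)N.$$

This gives the first assertion if $\delta$ is small and $N$ is large.

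By the choice of $T$, every smaller tree for $f$ has $H<h$. By Lemma 9, a derivation from $T$ to such a tree contains a tree $V$ with $H(V)=h$. Part 2 of Lemma 11 yields

$$\mathsf{size}(V)-n\ \ge\ \Big((1-\delta)\big(\tfrac\alpha\beta+2-\tfrac\varepsilon2\big)-(1+\delta)\tfrac\alpha\beta\Big)N.$$

For small $\delta$ this is at least $(2-\varepsilon)(1+\delta)N\ge(2-\varepsilon)m$. □

The particular equations played almost no role. Consider equations whose sides are built from attributes, variables, $\mathsf{true}$ and $\mathsf{false}$. Such an equation is *sound* if every substitution of trees for its variables makes its sides equivalent.

**Proposition 12.** *Theorem 6 remains true if $\mathcal E$ is replaced by any set of sound equations whose sides have depth at most a constant $c$.*

*Proof.* By soundness, an instance reaches the same variable or the same constant in both sides of an equation. So a step changes a trace by at most $c$ insertions followed by at most $c$ deletions. As in Lemma 9, it changes $H$ by at most $2c$. Choose $J$ so large that also $h\ge2c$. The last tree before $H$ first drops below $h$ then satisfies $h\le H\le2h$, and Lemma 11 applies to it. □

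## 5 A function with two unrelated trees

It remains to prove Proposition 8. In the function below, following either of two trees leads to a register that names a certificate to be checked. This idea comes from the cheat sheets of Aaronson, Ben-David and Kothari [1]. We also use the standard device of replacing a bit by a parity of many attributes (see for instance [10]). The additional work lies in controlling the sizes up to a factor $1\pm\delta$, also under restrictions.

Fix a large integer $K$ and a frame of depth $K$. Below every leaf of the $X$-tree attach a *tail*: a complete tree of depth $K^2$ in which each leaf is replaced by some binary tree with $\alpha$ leaves. Call the result $P$. Build $Q$ from the $Y$-tree in the same way, with $\beta$ in place of $\alpha$. All internal nodes of $P$ and $Q$ carry distinct attributes, forming a set $W$. The leaves of $P$ and $Q$, viewed as partial instances, are called *cells*. Let $C$ be their total number.

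A *pattern* is any partial instance whose domain is contained in $W$. We single out $K2^K$ *main patterns*, one for every $i\in\{0,\ldots,K-1\}$ and every sequence of truth values $v_1,\ldots,v_K$. This pattern assigns $v_j$ to all attributes on level $iK+j$ of all tails, for $j=1,\ldots,K$, and assigns nothing else. Here the root of a tail is on level 1. A main pattern is consistent with exactly a fraction $2^{-K}$ of the cells in each tail. Conversely, each cell is consistent with exactly a fraction $2^{-K}$ of the main patterns.

Give the patterns distinct *names* in $\{0,1\}^d$, for a suitable $d$. Every cell gets a *register*, consisting of $d$ blocks of $t$ new attributes each. The *content* of a register is the vector of the parities of its blocks. Every pattern $\rho$ gets a further block $Z_\rho$ of new attributes. Let $D_\rho$ be the union of $Z_\rho$ and the registers of all cells consistent with $\rho$.

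A *term* of $\rho$ is a partial instance with domain $\operatorname{dom}\rho\cup D_\rho$ such that

- it extends $\rho$;
- every register in $D_\rho$ has the name of $\rho$ as its content;
- the block $Z_\rho$ has odd parity.

We define $f(s)=\mathsf{true}$ if and only if $s$ extends a term of some pattern.

The parameters are chosen in the following order. First take an integer $w$ with $2^w\ge3^{\#W}C$. Then take $t\ge2$ with

$$2^{\,w+C+B+1-t}\cdot2\alpha K2^{K+K^2}\le1/K.\tag{$**$}$$

Finally let $M$ be any sufficiently large power of two. The number of terms of $\rho$ is a power of two, and it doubles with each attribute added to $Z_\rho$. So we can choose the blocks $Z_\rho$, each with more than $C+B$ attributes, such that every main pattern has exactly $M$ terms and every other pattern exactly $2^{-w}M$. Put

$$S'=2MK\,2^{K+K^2}.$$

**Lemma 13.** *There is a tree for $f$ that starts with $P$ and has at most $(1+1/K)\alpha S'$ leaves. There is also one that starts with $Q$ and has at most $(1+1/K)\beta S'$ leaves.*

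*Proof.* Follow $P$ to a cell $c$ and test the whole register of $c$. Answer $\mathsf{false}$ unless it names a pattern $\rho$ consistent with $c$. Next test the remaining attributes of $\operatorname{dom}\rho$ and of the registers in $D_\rho$. Answer $\mathsf{false}$ unless the first two conditions for a term of $\rho$ hold. Finally test all of $Z_\rho$ and answer according to its parity. This is a tree for $f$.

Each consistent pair $(c,\rho)$ gives twice as many leaves in the last stage as $\rho$ has terms. A main pattern is consistent with $\alpha2^{K^2}$ cells of $P$, so the main patterns give $\alpha S'$ leaves. The other patterns give at most $3^{\#W}C\cdot2^{1-w}M\le2M$ leaves. The number of leaves in earlier stages does not depend on $M$, so it is at most $2M$ for large $M$. Since $4M\le S'/K$, the bound follows. The argument for $Q$ is the same. □

For the lower bound fix $\sigma$ with $|\sigma|\le B$, and let $V$ be a smallest tree for $f|\sigma$. It is clean and tests no attribute in $\operatorname{dom}\sigma$. From now on we include $\sigma$ in the partial instance of every node of $V$. As we aim for a lower bound below $\alpha S'$, we may assume $\mathsf{leaves}(V)\le\alpha S'$. For a term $\lambda$, let $\ell(\lambda)$ be the number of leaves of $V$ extending $\lambda$.

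**Lemma 14.** *Distinct terms disagree on at least two attributes. A leaf of $V$ that is consistent with a term extends that term. Moreover, $\mathsf{leaves}(V)\ge2\sum_\lambda\ell(\lambda)$.*

*Proof.* Two terms of the same pattern give the same parity to each block, so they disagree at least twice. Now consider terms of different patterns. Either these patterns disagree on an attribute of $P$, or some cell of $P$ is consistent with both. In the latter case the terms disagree in the register of that cell. The same argument for $Q$ gives a second disagreement.

It follows that $f$ is false on every instance that disagrees with some term on exactly one attribute. A leaf consistent with a term $\lambda$ is labelled $\mathsf{true}$, and must therefore assign all attributes of $\lambda$.

Such a leaf is not the root, as $|\lambda|>B$. Its parent tests an attribute in $\operatorname{dom}\lambda$, since otherwise the parent could be replaced by $\mathsf{true}$. So $f$ is false on all instances extending its sibling, and by minimality the sibling is a leaf $\mathsf{false}$. This gives the inequality. □

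Call a main pattern $\rho$ *free* if $\sigma$ assigns no attribute of $\operatorname{dom}\rho\cup D_\rho$. Any one attribute belongs to this set for at most a fraction $1/K$ of the main patterns. So at least a fraction $1-B/K$ of them are free.

Call a term $\lambda$ of a free pattern *exceptional* if $\ell(\lambda)<C$ and some leaf extending $\lambda$ extends no cell. We show that the other terms need many leaves, and that exceptional terms are rare.

**Lemma 15.** *If $\lambda$ is a term of a free pattern $\rho$ and is not exceptional, then $\ell(\lambda)\ge(1-B2^{B-K})\,2^{K^2}\mu(\sigma)$.*

*Proof.* Let $n_P$ and $n_Q$ be the numbers of cells of $P$ and of $Q$ consistent with $\sigma\cup\rho$. We first show $\ell(\lambda)\ge\min(n_P,n_Q)$. This is trivial if $\ell(\lambda)\ge C$, so assume that every leaf extending $\lambda$ extends a cell.

If each of the $n_P$ cells is extended by such a leaf, then $\ell(\lambda)\ge n_P$. Otherwise let $c$ be one that is not, and let $c'$ be any of the $n_Q$ cells. An instance extending $\sigma\cup\lambda\cup c\cup c'$ reaches a leaf that extends $\lambda$, by Lemma 14. This leaf extends a cell, which can only be $c'$. Hence $\ell(\lambda)\ge n_Q$.

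The number of $X$-paths consistent with $\sigma$ is $2^Ka(\sigma)/\alpha\ge2^{K-B}$. At most $B$ of their tails contain an attribute assigned by $\sigma$. Each of the others has $\alpha2^{K^2-K}$ cells consistent with $\sigma\cup\rho$. Thus $n_P\ge(1-B2^{B-K})2^{K^2}a(\sigma)$, and likewise $n_Q\ge(1-B2^{B-K})2^{K^2}b(\sigma)$. □

**Lemma 16.** *A free pattern $\rho$ has at most $M/K$ exceptional terms.*

*Proof.* Call a node of $V$ a *stop* if it is the first node on its path that assigns $t-1$ attributes of a single register in $D_\rho$. No stop is below another.

Let $\lambda$ be an exceptional term of $\rho$, and let $\tau$ be a leaf that extends $\lambda$ but no cell. The root assigns nothing in $D_\rho$ and $\tau$ assigns all of it, so the path to $\tau$ contains a stop $\nu$. Let $c$ be the cell whose register makes $\nu$ a stop.

This path tests fewer than $C$ attributes outside $\operatorname{dom}\lambda$. Indeed, the other branch of each such test contains a further leaf extending $\lambda$, and $\ell(\lambda)<C$.

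Since $\tau$ extends $\nu\cup\rho$ but not $c$, there is an attribute $p\in\operatorname{dom}c$ to which $\nu\cup\rho$ does not give the value $c(p)$. As $\rho$ is consistent with $c$, we have $p\notin\operatorname{dom}\rho$. Extend $\rho$ to a pattern $\rho'$ by giving $p$ the value opposite to $c(p)$. Then $\rho'$ is consistent with $\nu$. Every cell consistent with $\rho'$ is consistent with $\rho$, and $c$ is not among them.

We compare the numbers of terms of $\rho$ and of $\rho'$ consistent with $\nu$. Let $g$ be the number of attributes that $\nu$ assigns in the registers in $D_\rho$. No block of these registers is completely assigned. So at most $2^{-g}M$ terms of $\rho$ are consistent with $\nu$.

In the registers in $D_{\rho'}$, the node $\nu$ assigns at most $g-(t-1)$ attributes. In $Z_{\rho'}$, which is disjoint from $\operatorname{dom}\lambda$, it assigns at most $C+B$. Again no block is completely assigned. So at least

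$$2^{-(g-t+1+C+B)}\cdot2^{-w}M$$

terms of $\rho'$ are consistent with $\nu$. By Lemma 14, each of them is extended by a separate leaf below $\nu$.

Hence the number of terms of $\rho$ consistent with $\nu$ is at most $2^{w+C+B+1-t}$ times the number of leaves below $\nu$. Every exceptional term of $\rho$ is consistent with a stop for which this inequality holds. Summing over these stops bounds the number of exceptional terms by $2^{w+C+B+1-t}\alpha S'$, which is at most $M/K$ by $(**)$. □

*Proof of Proposition 8.* There are at least $(1-B/K)K2^K$ free patterns. For large $K$, Lemmas 14, 15 and 16 therefore give

$$\mathsf{leaves}(V)\ \ge\ (1-B/K)(1-1/K)(1-B2^{B-K})\,S'\mu(\sigma).$$

Together with Lemma 13 this proves both assertions with $S'$ in place of $S$ and $\delta/2$ in place of $\delta$, for all $K$ from some $K_0$ on. We may assume $K_0\ge\max(B,2/\delta)$.

For each such $K$, the number $S'$ can be made equal to $K2^i$ for every sufficiently large $i$. Given a sufficiently large $S$, choose $i$ with $K_0\le S2^{-i}<2K_0$ and take $K=\lfloor S2^{-i}\rfloor$. Then $(1-\delta/2)S\le S'\le S$, and both assertions follow. □

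## 6 Conclusions and further research

Rewriting a clean decision tree into a smallest equivalent one never needs more extra room than two copies of the target. In the worst case almost all of this room is needed to achieve any improvement, whichever sound equations of bounded depth are used. For arbitrary trees of size at most $n$, the worst-case width is $(3-o(1))n$ and the worst-case length is $\Theta(n^2)$, and a single derivation meets both upper bounds.

Our lower bound on width is asymptotic, and the trees in it are very large. We do not know whether width exactly $n+2m$ is required for infinitely many $m$. The lower bound on length matches Theorem 2 only when $n/m$ is bounded, so shorter derivations may exist if one tree is much larger than the other. Finally, one may ask how hard it is to compute the least width for two given trees.
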